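\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Preconditioned inverse iteration with coarsened updates]{The saturation order of preconditioned inverse iteration with coarsened updates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Adaptive wavelet versions of the perturbed preconditioned inverse iteration (PPINVIT) attain the rate of best $N$-term approximation by coarsening the iterands. We ask which rates survive if only the updates are coarsened, with a fixed relative tolerance. We assume a compact resolvent, a simple smallest eigenvalue, and a starting Rayleigh quotient below the second eigenvalue. If the preconditioner and the residuals have relative error at most $\gamma$, then the largest rate that can be guaranteed is of exact order $\gamma^{-2}\ln(1/\gamma)$ as $\gamma\to0$. Saturation already occurs for $-u''=\lambda u$ in a specially constructed, nearly orthonormal wavelet basis, with suitably chosen residual errors of vanishing relative size. It disappears if every index, once selected, is updated in all later steps. For compressible stiffness matrices and sufficiently accurate residuals, this variant attains any given algebraic rate of best $N$-term approximation, for every tolerance in $(0,1)$ and without Galerkin solves.
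\end{abstract}

\maketitle

\section{Introduction}

Ground states and fundamental modes of vibration are often smooth apart from a few singularities, and can then be described by few wavelet coefficients. They solve a problem of the form
\begin{equation}\label{eq:weak}
 a(u,v)=\lambda\,(u,v)\quad\text{for all } v\in V,
\end{equation}
with $\lambda$ as small as possible. An adaptive solver for \eqref{eq:weak} is called rate optimal if it reaches the error $N^{-s}$ with $O(N)$ coefficients whenever the best $N$-term approximation of $u$ does.

Rohwedder, Schneider and Zeiser \cite{rsz}, building on \cite{kn}, analyzed the perturbed preconditioned inverse iteration
\[
 v^{n+1}=v^n-P^{-1}\bigl(Av^n-\mu(v^n)Ev^n\bigr)+\xi^n
\]
for the operator form $Au=\lambda Eu$ of \eqref{eq:weak}. Here $P$ is a preconditioner, $\mu$ is the Rayleigh quotient and $\xi^n$ is a perturbation. In a wavelet basis the iteration is rate optimal if small coefficients of the iterands are removed from time to time \cite{drsz}, as in \cite{cdd1,cdd2}. At the end of Section 4 of \cite{rsz} it is conjectured that one can coarsen the \emph{updates} instead, and that the resulting algorithm converges and performs better. The same paper shows that the Dirichlet eigenfunctions of a polygon have Besov regularity of every order, so that arbitrarily large $s$ are relevant. This suggests a quantitative question: \emph{up to which order $s$ does coarsening of the updates preserve the optimal rate?}

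The known optimality results without coarsening do not answer this question, because they rely on accurate solutions of Galerkin problems. For boundary value problems, Gantumur, Harbrecht and Stevenson \cite{ghs} solve such a problem after each enlargement of the index set, and require a bulk parameter below $\mathrm{cond}(A)^{-1/2}$. Diening and Kreuzer \cite{dk} showed that the axioms of adaptivity do not suffice to remove restrictions of this type. Diening and Storn \cite{ds} recently removed the restriction for the finite element Galerkin method for the Poisson problem. Methods that replace most solves by smoothing steps were studied for eigenvalue problems in \cite{gghm}, where optimal rates are observed numerically, and for boundary value problems in \cite{blp}, where they are proved for small parameters and periodically recurring solves. In greedy approximation, it is known that the pure greedy algorithm can converge slowly for finitely generated elements \cite{dt}, and that it is optimal for the classes with $\ell_p$ coefficients, $1\le p<2$, if the cumulative coherence of the dictionary is small \cite{liv}.

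Our first aim is to answer the question when each update is cut down to its largest entries with a fixed relative tolerance $\eta\in(0,1)$. We assume throughout that the resolvent is compact, that $\lambda_1$ is simple and that $\mu(v^0)<\lambda_2$. Let $\gamma$ bound the relative errors of the preconditioner and of the computed residuals. For small $\gamma$ we prove that the largest guaranteed order $s^*$ satisfies
\[
 c\,\gamma^{-2}\ln(1/\gamma)\le s^*\le 6\,\gamma^{-2}\ln(1/\gamma),
\]
where $c>0$ depends on $\eta$ and the spectral gap. In particular, no choice of $\eta$ and no positive bound on $\gamma$ makes the method optimal for all orders. The upper bound is a worst case statement. It uses a basis constructed for the purpose, with a sparse stiffness matrix, and particular residual errors whose relative size tends to zero.

Our second aim is to remove the saturation. If an index, once selected, takes part in all later updates, then one step per enlargement of the index set gives the optimal rate. This holds for every $s$, every $\eta\in(0,1)$ and every condition number, provided that the stiffness matrix is compressible and the residuals have a sufficiently small fixed relative error. The conjecture in \cite{rsz} does not specify a coarsening rule. Both rules give convergent algorithms, but only the second one retains optimality in general.

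Section \ref{sec:setting} fixes the setting and collects two lemmas that apply to both rules. Section \ref{sec:free} determines the saturation order, and Section \ref{sec:nested} treats the second rule. In Section \ref{sec:poisson} the results are applied to a Poisson eigenvalue problem.

\section{Sequence space formulation}\label{sec:setting}

Let $V$ be an infinite dimensional real Hilbert space with inner product $a$, densely and compactly embedded in a Hilbert space with inner product $(\cdot,\cdot)$. Assume that the smallest eigenvalue $\lambda_1$ of \eqref{eq:weak} is simple, with eigenfunction $u_1$, and let $\lambda_2$ be the next one. A Riesz basis $(\psi_i)_{i\ge1}$ identifies $V$ with $\ell_2$, whose inner product and norm we denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The stiffness matrix $A=(a(\psi_i,\psi_k))$ is boundedly invertible and the mass matrix $E=((\psi_i,\psi_k))$ is compact. We absorb the diagonal preconditioner into the scaling of the basis. Then $P=\mathrm{Id}$, and the assumption of \cite{rsz} on the preconditioner reads
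\[
 \gamma_P:=\|B\|<1,\qquad B:=\mathrm{Id}-A .
\]
Every Riesz basis satisfies this after multiplication by a scalar. We put
\[
 \mu(v)=\frac{\langle Av,v\rangle}{\langle Ev,v\rangle},\qquad r(v)=Av-\mu(v)Ev .
\]

The vector $v|_S$ agrees with $v$ on $S$ and vanishes on the complement $S^c$. We write $v\in\mathcal A^s$ if $\inf_{\#S\le N}\|v|_{S^c}\|\lesssim N^{-s}$, and use the same notation for the function with coefficients $v$. A matrix is \emph{sparse} if the number of nonzero entries per row and column is bounded. It is \emph{compressible} if it is a limit of bounded sparse matrices in the operator norm. This is weaker than the compressibility used in \cite{cdd1,cdd2}, since no rate is required. Constants in $\lesssim$ and $\sim$ are independent of the step number.

\begin{definition}\label{def:run}
Let $0<\eta<1$ and $0\le\varepsilon\le\frac14(1-\gamma_P)\sqrt{1-\eta^2}$. A \emph{run} consists of finitely supported vectors $v^n,r^n$ and finite sets $S_n$, $n\ge0$, such that $v^0\ne0$, $\mu(v^0)<\lambda_2$ and
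\begin{equation}\label{eq:run}
 \|r^n-r(v^n)\|\le\varepsilon\|r^n\|,\qquad
 v^{n+1}=v^n-r^n|_{S_n},\qquad
 \|r^n|_{S_n^c}\|\le\eta\|r^n\| .
\end{equation}
The set $S_n$ is formed by adding indices to an initial set one at a time, in order of nonincreasing $|r^n_i|$, until the last inequality holds. In a \emph{free run} the initial set is empty. In a \emph{nested run} it is $S_{n-1}$, where $S_{-1}=\supp v^0$.
\end{definition}

Up to constants, the first condition in \eqref{eq:run} is the accuracy criterion of \cite{rsz}. Normalization is omitted because \eqref{eq:run} is homogeneous. If some $r^n$ vanishes, the run stays at an eigenvector from then on, and we disregard this case.

\begin{lemma}\label{lem:conv}
Let $\gamma_P\le\bar\gamma<1$ and $\lambda_1/\lambda_2\le\beta<1$. Every run converges to an eigenvector $u\neq0$ for $\lambda_1$. Put
\[
 e^n=v^n-u,\qquad \delta_n=\sum_{k\ge n}\|r^k\| .
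\]
There is $K=K(\eta,\bar\gamma,\beta)>1$ such that, for all large $n$,
\begin{equation}\label{eq:delta}
 \|e^n\|\le\delta_n\le K\|r^n\|,\qquad \delta_{n+1}\le q\,\delta_n,\qquad q:=1-1/K .
\end{equation}
Moreover $\delta_n\sim\|e^n\|\sim\dist(v^n,\mathbb Ru)\sim(\mu(v^n)-\lambda_1)^{1/2}$. For every $\zeta>0$ with $\zeta\ge\varepsilon$ there is a finite set $\Gamma_*$ such that, for all large $n$,
\begin{equation}\label{eq:lin}
 r^n=e^n-Be^n-h^n\quad\text{with}\quad \|h^n|_{\Gamma_*^c}\|\le2\zeta\delta_n .
\end{equation}
\end{lemma}

\begin{proof}
Write $\mu_n=\mu(v^n)$, $x_n=\mu_n/\lambda_1-1$ and $d=r^n|_{S_n}$. Since $\|d\|^2\ge(1-\eta^2)\|r^n\|^2$, the bound on $\varepsilon$ gives $\langle r(v^n),d\rangle\ge(1-\frac14(1-\gamma_P))\|d\|^2$. Hence
\[
 \langle(A-\mu_nE)v^{n+1},v^{n+1}\rangle
 \le-2\langle r(v^n),d\rangle+\langle Ad,d\rangle
 \le-\tfrac12(1-\gamma_P)\|d\|^2 .
\]
Thus $v^{n+1}\ne0$ and $x_n-x_{n+1}\gtrsim\|r^n\|^2/\|v^{n+1}\|^2$. The spectrum of $A^{-1}E$ lies in $[0,1/\lambda_2]\cup\{1/\lambda_1\}$, where $(t-1/\lambda_1)(t-1/\lambda_2)\ge0$ and $t(t-1/\lambda_1)\le0$. The spectral theorem turns these into the Temple--Kato inequality and its upper counterpart,
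\[
 (1-\mu_n/\lambda_2)\,x_n\le
 \frac{\langle A^{-1}r(v^n),r(v^n)\rangle}{\langle Av^n,v^n\rangle}\le x_n .
\]
It follows that $\|v^{n+1}-v^n\|\lesssim\sqrt{x_n}\,\|v^n\|$ and
\[
 x_n-x_{n+1}\gtrsim\frac{1-\mu_n/\lambda_2}{1+x_n}\,x_n ,
\]
with constants depending only on $\eta$ and $\bar\gamma$. So $x_n$ decreases geometrically, eventually with a factor depending only on $\eta,\bar\gamma,\beta$. As $\sum\sqrt{x_n}<\infty$, the iterands converge to some $u\ne0$, and $\mu(u)=\lambda_1$. For large $n$ we have $\|r^n\|\sim\sqrt{x_n}\|u\|$, again with constants depending only on $\eta,\bar\gamma,\beta$. This proves \eqref{eq:delta}. The equivalences follow from
\begin{equation}\label{eq:quad}
 (\mu_n-\lambda_1)\langle Ev^n,v^n\rangle
 =\langle(A-\lambda_1E)(v^n-tu),v^n-tu\rangle\le2\|v^n-tu\|^2,\quad t\in\mathbb R .
\end{equation}
Finally,
\begin{equation}\label{eq:res}
 r(v^n)=Ae^n-\mu_nEe^n-(\mu_n-\lambda_1)Eu .
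\end{equation}
By compactness there is a finite $\Gamma_*$ with $\lambda_2\|(Ev)|_{\Gamma_*^c}\|\le\frac\zeta2\|v\|$ for all $v$. The last term in \eqref{eq:res} is $O(\delta_n^2)$, and $\|r^n-r(v^n)\|\le\zeta\delta_n$. This gives \eqref{eq:lin}.
\end{proof}

\begin{definition}
A run has \emph{rate $s$} if $\sum_{k<n}\#S_k\lesssim\|v^n-u\|^{-1/s}$.
\end{definition}

Every update of a coefficient is counted here, so rate $s$ implies $\#\supp v^n\lesssim\|v^n-u\|^{-1/s}$. We do not count the operations needed to compute the $r^n$.

Suppose that $u\in\mathcal A^s$ and that $\zeta$ has been chosen. By adding the indices of the largest entries of $u$ to $\Gamma_*$ we obtain increasing sets $\Gamma_n$ with
\begin{equation}\label{eq:Gamma}
 \Gamma_*\subset\Gamma_n,\qquad \|u|_{\Gamma_n^c}\|\le\zeta\delta_n,\qquad \#\Gamma_n\lesssim\delta_n^{-1/s}.
\end{equation}
The selected indices outside these sets will be counted with the next lemma.

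\begin{lemma}\label{lem:count}
Let \eqref{eq:delta} hold, and let $\Omega$ be a finite set with $\|r^n|_{\Omega^c}\|\le\frac{\eta}{2K}\delta_n$. Then every set $J$ of indices added to the initial set in step $n$ satisfies
\[
 \#J\le\frac{2K^2}{\eta^2}\,\frac{\|r^n|_J\|^2}{\delta_n^2}\,\#\Omega .
\]
\end{lemma}

\begin{proof}
Let $J\neq\emptyset$, and let $t$ be the modulus of the entry added last. Just before it is added, the unselected entries have modulus at most $t$ and norm greater than $\eta\|r^n\|$. Therefore $\eta^2\|r^n\|^2<t^2\#\Omega+\frac14\eta^2\|r^n\|^2$. Combine this with $t^2\#J\le\|r^n|_J\|^2$ and \eqref{eq:delta}.
\end{proof}

\section{The saturation order of free runs}\label{sec:free}

This section contains our main results, Theorems \ref{thm:below} and \ref{thm:above}. The first one needs no compressibility.

\begin{theorem}\label{thm:below}
For $\eta,\beta\in(0,1)$ there is $c>0$ with the following property. Let $0<\gamma\le c$, $\max\{\gamma_P,\varepsilon\}\le\gamma$ and $\lambda_1/\lambda_2\le\beta$. If $u_1\in\mathcal A^s$ with
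\[
 0<s\le c\,\gamma^{-2}\ln(1/\gamma),
\]
then every free run has rate $s$.
\end{theorem}

\begin{theorem}\label{thm:above}
Let $\eta\in(0,1)$. For all sufficiently small $\gamma>0$ there is a number $0<s_0<6\gamma^{-2}\ln(1/\gamma)$ with the following property. Let $(\chi_i)_{i\ge1}$ be an $a$-orthonormal basis of $V$ such that
\begin{equation}\label{eq:linear}
 \dist\bigl(u_1,\operatorname{span}(\chi_1,\dots,\chi_N)\bigr)\lesssim N^{-\sigma}
 \quad\text{for some }\sigma\ge6\gamma^{-2}\ln(1/\gamma).
\end{equation}
Then a sparse matrix transforms $(\chi_i)$ into a Riesz basis $(\psi_i)$ for which $A$ is sparse, $\gamma_P\le\gamma$, and \eqref{eq:linear} still holds, so that $u_1\in\mathcal A^\sigma$. In this basis there is, for every admissible $\varepsilon>0$, a free run with $\|r^n-r(v^n)\|/\|r^n\|\to0$ and
\[
 \|v^n-u\|\sim(\#\supp v^n)^{-s_0}.
\]
\end{theorem}

For fixed $\eta$ and $\beta$, define the \emph{saturation order} $s^*(\gamma)$ as the supremum of all $s$ such that every free run with $\max\{\gamma_P,\varepsilon\}\le\gamma$, $\lambda_1/\lambda_2\le\beta$ and $u_1\in\mathcal A^s$ has rate $s$. A basis of eigenfunctions satisfies \eqref{eq:linear} for every $\sigma$, so the two theorems give the following.

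\begin{corollary}
For all sufficiently small $\gamma>0$,
\[
 c(\eta,\beta)\,\gamma^{-2}\ln(1/\gamma)\le s^*(\gamma)\le6\,\gamma^{-2}\ln(1/\gamma).
\]
\end{corollary}

Both proofs follow the same picture. An update reduces the error in a typical coefficient by a power of $\gamma$, and the coefficient then waits until the others have caught up. During one such cycle, the coupling $B$ can make a further fraction of order $\gamma^2$ of irrelevant coefficients look relevant. These acquire an error by being updated, and join the next cycle. Thus the logarithm of the error drops by about $\ln(1/\gamma)$ while the logarithm of the support size grows by about $\gamma^2$.

\subsection{Optimality below the saturation order}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Apply Lemma \ref{lem:conv} with $\bar\gamma=1/2$ and $\zeta=\gamma$. Put $c_0=\eta/(4K)$, choose $\ell\in\mathbb N$ with $q^\ell\le c_0$, and require $c\le c_0/3$. After discarding finitely many steps, we may assume that \eqref{eq:delta} and \eqref{eq:lin} hold for all $n\ge0$. We enlarge $\Gamma_*$ to contain $\supp v^0$ and choose $\Gamma_n$ as in \eqref{eq:Gamma}. The vector $g^n=e^n-r^n$ satisfies
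\begin{equation}\label{eq:g}
 \|g^n|_{\Gamma_*^c}\|\le3\gamma\delta_n,\qquad e^{n+1}=g^n|_{S_n}+e^n|_{S_n^c}.
\end{equation}

Split $S_n\setminus\Gamma_n$ into three parts. The set $S_n^{\rm new}$ consists of the indices that were never selected before. For any other index, let $k<n$ be the last step in which it was selected. The index belongs to $S_n^{\rm early}$ if $\delta_k\le\gamma^{-1/2}\delta_n$, and to $S_n^{\rm late}$ otherwise. For a new index $r^n_i=-u_i-g^n_i$, and for an early one $r^n_i=g^k_i-g^n_i$. Hence
\begin{equation}\label{eq:mass}
 \|r^n|_{S_n^{\rm new}}\|\le4\gamma\delta_n,\qquad
 \|r^n|_{S_n^{\rm early}}\|\le3\gamma\sum_{k:\ \delta_k\le\gamma^{-1/2}\delta_n}\delta_k\le3K\gamma^{1/2}\delta_n .
\end{equation}

Let $\tau=\gamma^2/(2c\ln(1/\gamma))$. Then $\tau\le1$ and $\tau\le1/(2s)$. Fix $m$ and write
\[
 [X]=\sum_{n=0}^m\delta_n^\tau\,\#X_n
\]
for any sequence of finite sets $X_n$. For $n\le m$ define
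\[
 \Omega_n=\Gamma_n\cup
 \begin{cases}
  \bigcup\{S_k: k\ge n,\ \delta_k>c_0\delta_n\}&\text{if }\delta_{m+1}\le c_0\delta_n,\\
  S_0\cup\dots\cup S_{n-1}&\text{otherwise.}
 \end{cases}
\]
In the first case $e^n$ agrees outside $\Omega_n$ with an $e^k$ for which $\delta_k\le c_0\delta_n$. In the second case it agrees there with $-u$. In both cases \eqref{eq:g} gives $\|r^n|_{\Omega_n^c}\|\le(c_0+3\gamma)\delta_n\le2c_0\delta_n$, so Lemma \ref{lem:count} applies.

The first case involves only sets $S_k$ with $k\le m$. Each of them occurs for at most $\ell$ values of $n$, and then $\delta_n^\tau\le\delta_k^\tau/c_0$. The second case occurs for at most $\ell$ values of $n$, and $\delta_n^\tau\sum_{k<n}\#S_k\le[S]$. Consequently $[\Omega]\le[\Gamma]+(\ell/c_0+\ell)[S]$. Lemma \ref{lem:count} and \eqref{eq:mass} now yield
\begin{equation}\label{eq:few}
 [S^{\rm new}]\le C\gamma^2([S]+[\Gamma]),\qquad
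 [S^{\rm early}]\le C\gamma([S]+[\Gamma]),
\end{equation}
where $C$ depends only on $\eta$ and $\beta$.

Assign to each early or late selection the preceding selection of the same index. This map is injective, and comparing the weights gives
\[
 [S^{\rm early}]+\gamma^{-\tau/2}[S^{\rm late}]\le[S]
 \le[\Gamma]+[S^{\rm new}]+[S^{\rm early}]+[S^{\rm late}].
\]
The early selections cancel. Since $\gamma^{-\tau/2}-1\ge\frac\tau2\ln(1/\gamma)=\gamma^2/(4c)$, we get
\[
 [S^{\rm late}]\le4c\gamma^{-2}\bigl([\Gamma]+[S^{\rm new}]\bigr).
\]
Together with \eqref{eq:few} and $\gamma\le c$ this shows
\[
 [S]\le(1+4c\gamma^{-2})[\Gamma]+6cC\,([S]+[\Gamma]).
\]
If we also require $c\le1/(12C)$, then $[S]\lesssim[\Gamma]$ uniformly in $m$. By \eqref{eq:delta}, \eqref{eq:Gamma} and $\tau<1/s$,
\[
 \delta_m^\tau\sum_{n\le m}\#S_n\le[S]\lesssim\sum_{n\le m}\delta_n^{\tau-1/s}\lesssim\delta_m^{\tau-1/s}.
\]
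As $\|e^m\|\le\delta_m$, the run has rate $s$.
\end{proof}

\subsection{A model orbit}

The proof of Theorem \ref{thm:above} occupies the rest of this section. We first construct a sequence of errors in terms of abstract orthonormal vectors. We then realize these vectors in a basis, and finally insert them into the eigenvalue problem. In this subsection and the next, $\eta$ is fixed and $o(1)$ refers to $\gamma\to0$, uniformly in the step number.

For a parameter $\rho\in(0,1)$ put
\begin{gather*}
 D=\lceil2\gamma^{-2}\rceil,\qquad L=\Bigl\lceil\frac{2\ln\gamma}{\ln\eta}\Bigr\rceil,\qquad T=DL,\\
 \alpha=\bigl(2(2^{1/D}-1)\bigr)^{1/2},\qquad b=\frac{\rho^{L-1}}{1-\rho^2}.
\end{gather*}
We assume $L\ge5$. Suppose that $f_m,w_m$ are orthonormal vectors and that $B=\mathrm{Id}-A$ satisfies, for all large $m$,
\begin{equation}\label{eq:model}
\begin{aligned}
 Bf_m&=b(f_{m+L-1}+f_{m-L+1})-b\rho(f_{m+L-2}+f_{m-L+2})+\alpha w_m,\\
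 Bw_m&=\alpha f_m .
\end{aligned}
\end{equation}
For large $n$ define
\[
 z^n=\rho^n\Bigl(\rho^{-1}\alpha w_{n-1}+\sum_{k=0}^{L-1}\rho^kf_{n+k}\Bigr).
\]
When $B$ is applied to the sum, the backward shifts telescope to $b(f_{n-L+1}-\rho^Lf_{n+1})$. By the choice of $b$, the forward shifts give
\[
 -b\rho f_{n+L-2}+\sum_{k=L-1}^{2L-3}\rho^kf_{n+k}+b\rho^{L-1}f_{n+2L-2}.
\]
Therefore
\begin{equation}\label{eq:Az}
 \rho^{-n}Az^n=\rho^{-1}\alpha w_{n-1}+\sum_{k=0}^{L-2}\rho^k(f_{n+k}-\alpha w_{n+k})-R_n,
\end{equation}
where
\begin{align*}
 R_n={}&\sum_{k=L}^{2L-3}\rho^kf_{n+k}+\rho^{L-1}\alpha w_{n+L-1}+\rho^{-1}\alpha^2f_{n-1}\\
 &+b\bigl(f_{n-L+1}-\rho^Lf_{n+1}-\rho f_{n+L-2}+\rho^{L-1}f_{n+2L-2}\bigr).
\end{align*}
The vector $f_{n+L-1}$ does not occur in $Az^n$. The components of $Az^n$ along $w_{n-1}$, $w_n$, $f_n$ and $f_{n+L}$ add up to
\begin{equation}\label{eq:step}
 z^n-z^{n+1}=\rho^n\bigl(\rho^{-1}\alpha w_{n-1}-\alpha w_n+f_n-\rho^Lf_{n+L}\bigr).
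\end{equation}

The quotient $\|Az^n-(z^n-z^{n+1})\|/\|Az^n\|$ is determined by the coefficients in \eqref{eq:Az}. It is independent of $n$ and continuous in $\rho$. As $\gamma\to0$ it tends to
\[
 \Bigl(\sum_{k\ge1}\rho^{2k}\Big/\sum_{k\ge0}\rho^{2k}\Bigr)^{1/2}=\rho,
\]
uniformly on compact subsets of $(0,1)$. By the intermediate value theorem we can fix $\rho=\eta+o(1)$ such that
\begin{equation}\label{eq:bulk}
 \|Az^n-(z^n-z^{n+1})\|=\eta\|Az^n\| .
\end{equation}
Then $\rho^L=\gamma^{2+o(1)}$, and $\alpha^2=(1+o(1))\gamma^2\ln2$. For small $\gamma$ it follows that $\alpha+4b\le\gamma$. We define
\begin{equation}\label{eq:s0}
 s_0=T\log_2(1/\rho)=\frac{4+o(1)}{\ln2}\,\gamma^{-2}\ln(1/\gamma).
\end{equation}
Since $4/\ln2<6$, we have $s_0+\frac12<6\gamma^{-2}\ln(1/\gamma)\le\sigma$ for small $\gamma$.

\subsection{Realization in a Riesz basis}\label{sec:basis}

Let $M>D$ be a power of two, and fix a Hadamard matrix of order $M$ with rows numbered from $0$. Let $Q$ be a much larger power of two. For $j\ge0$, the indices $2^jQ\le i<2^{j+1}Q$ form \emph{level $j$}. Divide this level into $2^j$ \emph{cells} of $Q$ consecutive indices, and attach the cells, in their natural order, to the dyadic subintervals of $(0,1)$ of length $2^{-j}$. Divide each cell into \emph{groups} of $M$ indices.

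Distribute the groups of a cell among classes $t=0,\dots,T-1$, in the same way in every cell, so that class $t$ receives the fraction $(1+o(1))(2^{1/T}-1)2^{t/T}$ of them. This is possible for all sufficiently large $Q$, because the numbers $(2^{1/T}-1)2^{t/T}$ add up to one. Let $Y_{jT+t}$ be the set of indices of class $t$ on level $j$. For $n\ge T$ put
\[
 X_n=Y_{n-L}\cup Y_{n-2L}\cup\dots\cup Y_{n-DL},\qquad S_n=X_n\cup Y_{n-1}\cup Y_n .
\]
These sets lie on the levels $j(n)-1$ and $j(n)$, where $j(n)=\lfloor n/T\rfloor$. Since $\sum_{l=1}^D2^{-l/D}=\alpha^{-2}$,
\begin{equation}\label{eq:sizes}
 \#Y_n=(1+o(1))\nu_n,\quad \#X_n=(1+o(1))\alpha^{-2}\nu_n,\quad \nu_n:=Q(2^{1/T}-1)2^{n/T}.
\end{equation}

For $n\ge T$, let $w_n$ and $f_n$ be the unit vectors with supports $Y_n$ and $X_n$, entries of constant modulus, and the following signs. On each group of $Y_n$, the signs of $w_n$ are row $0$ of the Hadamard matrix. On each group of $Y_{n-lL}$, the signs of $f_n$ are row $l$. Any two of these vectors are orthogonal on every single group.

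\begin{lemma}\label{lem:select}
Assume \eqref{eq:model} and put $t_n=\alpha\rho^n\nu_n^{-1/2}$. Then $(Az^n)|_{S_n}=z^n-z^{n+1}$ for large $n$. The entries of $Az^n$ have modulus at least $(1-o(1))t_n$ on $S_n$, and at most $(\eta+o(1))t_n$ outside $S_n$.
\end{lemma}

\begin{proof}
The set $X_m$ can meet $S_n$ only if $m\equiv n \pmod L$, or if $m\equiv n-1\pmod L$ and $m\ge n+L-1$. In the range $n-L<m<n+2L-1$ that occurs in \eqref{eq:Az}, this leaves $m=n$, $n+L-1$ and $n+L$. The vector $f_{n+L-1}$ is absent from \eqref{eq:Az}, and $X_n\cup X_{n+L}\subset S_n$. Among the $w_m$ in \eqref{eq:Az}, the vectors $w_{n-1}$ and $w_n$ are supported in $S_n$, and the others vanish there. The first assertion now follows from \eqref{eq:step}.

For $|m-n|\le2L$ we have $\nu_m/\nu_n=1+o(1)$. By \eqref{eq:sizes}, the nonzero entries of $f_m$ and of $\alpha w_m$ then have modulus $(1+o(1))\alpha\nu_n^{-1/2}$. The remainder $R_n$ is a combination of these vectors in which the moduli of the coefficients add up to $o(1)$. The other vectors in \eqref{eq:Az} have pairwise disjoint supports. Their coefficients have modulus at least $1$ for the three vectors whose supports make up $S_n$, and at most $\rho$ for the rest.
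\end{proof}

It remains to find a sparse stiffness matrix that satisfies \eqref{eq:model}. Call a matrix \emph{local} if, for some constant $C$, it couples an index on level $j$ only to indices on levels between $j-C$ and $j+C$ whose intervals lie within distance $C2^{-j}$ of its own. For this purpose the indices $i<Q$ count as an additional cell on level $0$. Local matrices are sparse, and sums, products and adjoints of local matrices are local.

\begin{lemma}\label{lem:basis}
For small $\gamma$ there is a local, boundedly invertible matrix $G$ such that $A=G^*G$ satisfies \eqref{eq:model} and $\|\mathrm{Id}-A\|\le\gamma$. If $v$ vanishes on all levels above $j$, then $G^{-1}v$ vanishes on all levels above $j+1$.
\end{lemma}

\begin{proof}
For $n\ge T$, let $\mathcal H_n\subset L_2(0,1)$ consist of the functions that are constant on the dyadic intervals of length $2^{1-j(n)}$. For $\varphi\in\mathcal H_n$ define $F_n\varphi$ and $W_n\varphi$ by multiplying the entries of $f_n$ and $w_n$ in each cell by the value of $\varphi$ on the interval of that cell. Each $Y_k$ is evenly distributed over the cells of its level, so $F_n$ and $W_n$ are isometries from $\mathcal H_n$ into $\ell_2$. All their ranges are mutually orthogonal, since orthogonality holds on each group.

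Let $\mathcal F$ and $\mathcal W$ be the closed sums of the ranges of the $F_n$ and of the $W_n$. As $\mathcal H_n\subset\mathcal H_{n+1}$, the formulas
\[
 ZF_n\varphi=F_{n+1}\varphi,\qquad UF_n\varphi=W_n\varphi
\]
define an isometry $Z$ of $\mathcal F$ and a unitary map $U:\mathcal F\to\mathcal W$. Extended by zero, they are the local matrices $\sum F_{n+1}F_n^*$ and $\sum W_nF_n^*$. The orthogonal projection $Z^*Z$ onto $\mathcal F$ is local too. Taking $\varphi=1$ shows that $Zf_m=f_{m+1}$, $Z^*f_{m+1}=f_m$ and $Uf_m=w_m$.

We use two classical facts \cite{rn}. By the Fej\'er--Riesz theorem, the positive trigonometric polynomial
\[
 1-\alpha^2-2b\cos((L-1)\vartheta)+2b\rho\cos((L-2)\vartheta)
\]
equals $|\omega(e^{\mathrm i\vartheta})|^2$ for a real polynomial $\omega$ of degree $L-1$ without zeros in the closed unit disc. By von Neumann's inequality, a function $\phi$ that is holomorphic near this disc satisfies $\|\phi(Z^*)\|\le\max_{|t|=1}|\phi(t)|$. Applied to $\omega$ and $1/\omega$, this shows that $\omega(Z^*)$ is invertible on $\mathcal F$ and that
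\[
 \bigl|\,\|\omega(Z^*)x\|^2-(1-\alpha^2)\|x\|^2\bigr|\le4b\|x\|^2,\qquad x\in\mathcal F .
\]

For $v=x+y+z$ with $x\in\mathcal F$, $y\in\mathcal W$ and $z\perp\mathcal F\oplus\mathcal W$ put
\[
 Gv=\omega(Z^*)x+(y-\alpha Ux)+z .
\]
This matrix is local, and
\[
 \bigl|\,\|Gv\|^2-\|v\|^2\bigr|\le4b\|x\|^2+2\alpha\|x\|\|y\|\le\gamma\|v\|^2 .
\]
For $A=G^*G$ we find $Aw_m=w_m-\alpha f_m$ and
\[
 Af_m=\omega(Z)\omega(Z^*)f_m+\alpha^2f_m-\alpha w_m .
\]
For $m\ge T+L$, the coefficient of $f_{m+k}$ in $\omega(Z)\omega(Z^*)f_m$ is the $k$-th Fourier coefficient of $|\omega|^2$. This proves \eqref{eq:model}.

Finally, $G^{-1}v=v-x+x'+\alpha Ux'$ with $x'=\omega(Z^*)^{-1}x$. If $v$ vanishes above level $j$, then $x$ lies in the sum of the ranges of the $F_n$ with $j(n)\le j+1$. This space is finite dimensional and invariant under $Z^*$, so it contains $x'$. Its elements and their images under $U$ vanish above level $j+1$.
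\end{proof}

\subsection{Transfer to the eigenvalue problem}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Fix $\gamma$ so small that the preceding statements hold and that the lower bound in Lemma \ref{lem:select} exceeds the upper bound by a fixed positive multiple of $t_n$. From now on all limits refer to $n\to\infty$.

The functions $\psi_i=\sum_kG_{ki}\chi_k$ form a Riesz basis with the sparse stiffness matrix $A=G^*G$. If $\hat u$ denotes the coefficient vector of $u_1$ in the basis $(\chi_i)$, then its coefficient vector in the new basis is $u=G^{-1}\hat u$. By \eqref{eq:linear} and the last assertion of Lemma \ref{lem:basis}, the part of $u$ above level $j$ has norm $O(2^{-\sigma j})$. So \eqref{eq:linear} holds for $(\psi_i)$.

Put $\Lambda_n=\{i:i<Q\}\cup Y_0\cup\dots\cup Y_{n-1}$. By \eqref{eq:s0} we have $\rho^n=2^{-s_0n/T}$ and $t_n\sim2^{-(s_0+1/2)n/T}$. Since $\sigma>s_0+\frac12$,
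\begin{equation}\label{eq:tail}
 \|u|_{X_n\cup\Lambda_n^c}\|\lesssim2^{-\sigma n/T}=o(t_n).
\end{equation}
For large $n$ define
\[
 v^n=u|_{\Lambda_n}+z^n,\qquad d^n=v^n-v^{n+1}=z^n-z^{n+1}-u|_{Y_n},
\]
and
\[
 r^n=d^n+\theta_n\,(Az^n)|_{S_n^c},\qquad \theta_n=\frac{\|d^n\|}{\|z^n-z^{n+1}\|}.
\]
The vector $d^n$ is supported in $S_n$, so $v^{n+1}=v^n-r^n|_{S_n}$. By \eqref{eq:tail}, $\theta_n\to1$. Lemma \ref{lem:select} and \eqref{eq:bulk} give $\|r^n|_{S_n^c}\|=\eta\|r^n\|$. By the same lemma and \eqref{eq:tail}, for large $n$ every entry of $r^n$ on $S_n$ is strictly larger in modulus than every entry outside. Hence the free rule selects the indices of $S_n$ first, and stops exactly when it has selected all of them.

We check the accuracy of $r^n$. We have $e^n=v^n-u=z^n+o(\rho^n)$ and $\|z^n\|\sim\rho^n$. The vectors $\rho^{-n}z^n$ tend weakly to zero and $E$ is compact, so $Ee^n=o(\rho^n)$. By \eqref{eq:quad}, $\mu(v^n)-\lambda_1=O(\rho^{2n})$. Thus \eqref{eq:res} gives
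\[
 r(v^n)=Az^n+o(\rho^n)=r^n+o(\|r^n\|).
\]
Started at a sufficiently large $n$, the sequence is therefore a free run for the given $\varepsilon$.

The vector $z^n$ is supported in $\Lambda_n$, and on $X_n$ it equals $\rho^nf_n$, whose entries have modulus $\sim t_n$. By \eqref{eq:tail}, $X_n\subset\supp v^n\subset\Lambda_n$ for large $n$. So $\#\supp v^n\sim2^{n/T}$, while $\|v^n-u\|\sim2^{-s_0n/T}$.
\end{proof}

The residual errors serve only to absorb the mass matrix and the tail of $u$. For a boundary value problem none are needed. If $n_0$ is large, the Richardson iteration for $Av=-Az^{n_0}$, with exact residuals, the free rule and starting vector zero, produces the iterands $z^n-z^{n_0}$, $n\ge n_0$. It saturates at the order $s_0$ although the solution is finitely supported.

\section{Nested index sets}\label{sec:nested}

In the orbit just constructed, the error moves to ever finer levels at a constant speed. We now show that nestedness prevents this.

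\begin{theorem}\label{thm:nested}
Let $A$ be compressible, $\gamma_P<1$, $\eta\in(0,1)$ and $s>0$. There is $\varepsilon_0>0$, depending on $A$, $\lambda_1/\lambda_2$, $\eta$ and $s$, such that, if $u_1\in\mathcal A^s$, every nested run with $\varepsilon\le\varepsilon_0$ has rate $s$.
\end{theorem}

For the power method with a symmetric matrix, the quotients of successive norms are nondecreasing. This classical fact survives nested projections, and then it limits the mass that can be passed to new indices.

\begin{lemma}\label{lem:power}
Let $\tilde B$ be symmetric with $\|\tilde B\|\le1$, and let $S_{n-1}\subset S_n\subset\cdots$. Let $y^n$ be supported in $S_{n-1}$, and put $y^{k+1}=(\tilde By^k)|_{S_k}$ and $a_k=\|y^{k+1}|_{S_k\setminus S_{k-1}}\|$ for $k\ge n$. Then
\[
 \sum_{k\ge n,\ y^k\ne0}\frac{a_k^2}{\|y^k\|^2}\le1 .
\]
\end{lemma}

\begin{proof}
As long as $y^k\neq0$, put $q_k=\|y^{k+1}\|/\|y^k\|\le1$. For $k>n$, both $y^k$ and $y^{k-1}$ are supported in $S_{k-1}$. Hence
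\[
 \|y^k\|^2=\langle y^k,\tilde By^{k-1}\rangle=\langle\tilde By^k,y^{k-1}\rangle
 \le\|y^{k+1}|_{S_{k-1}}\|\,\|y^{k-1}\| .
\]
It follows that $q_k^2\ge q_{k-1}^2+a_k^2/\|y^k\|^2$. With $q_{n-1}=0$ this also holds for $k=n$, and the sum telescopes.
\end{proof}

The error of a nested run obeys this recursion approximately on the indices that are far, in the graph of the matrix, from the significant coefficients of $u$.

\begin{proof}[Proof of Theorem \ref{thm:nested}]
Let $\zeta_0=\min\{\eta/(10K),1-\gamma_P\}$. For each $0<\zeta\le\zeta_0$ choose a symmetric sparse matrix $B_\zeta$ with $\|B-B_\zeta\|\le\zeta$, so that $\|B_\zeta\|\le1$. We shall fix $\zeta$ below and take $\varepsilon_0=\zeta$. We consider only steps for which \eqref{eq:delta}, \eqref{eq:lin} and \eqref{eq:Gamma} hold. Note that $v^k$ is supported in $S_{k-1}$.

\emph{Growth in one step.} Let $\Delta\supset\Gamma_k$ be finite. Let $\Omega$ consist of $S_{k-1}\cup\Delta$ and its neighbours in the graph of $B_{\zeta_0}$. Outside $S_{k-1}\cup\Delta$, the error $e^k$ equals $-u$ and has norm at most $\zeta\delta_k$. By \eqref{eq:lin}, $\|r^k|_{\Omega^c}\|\le5\zeta_0\delta_k$. Lemma \ref{lem:count} therefore gives
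\[
 \#(S_k\cup\Delta)\le(1+K_1b_k)\,\#(S_{k-1}\cup\Delta),\qquad
 b_k:=\frac{\|r^k|_{S_k\setminus(S_{k-1}\cup\Delta)}\|^2}{\delta_k^2}\le1 .
\]
The constant $K_1$ depends on $K$, $\eta$ and the sparsity of $B_{\zeta_0}$, but not on $\zeta$. For $\Delta\supset\Gamma_{n+p}$ we obtain
\begin{equation}\label{eq:window}
 \#S_{n+p-1}\le(\#S_{n-1}+\#\Delta)\exp\Bigl(K_1\sum_{k=n}^{n+p-1}b_k\Bigr).
\end{equation}

\emph{Choice of the constants.} Choose $p\in\mathbb N$, then $\kappa\in(0,1)$, and then $\zeta\le\zeta_0$ such that
\[
 \exp(9K_1)\,q^{p/s}\le\tfrac12,\qquad \exp(pK_1)\,\kappa^{1/s}\le\tfrac12,\qquad
 \zeta':=\frac{(4p+3)\zeta}{\kappa}\le\frac1{\sqrt{2p}} .
\]
We claim that, with $C$ independent of $n$,
\begin{equation}\label{eq:claim}
 \delta_{n+p}^{1/s}\,\#S_{n+p-1}\le\tfrac12\,\delta_n^{1/s}\,\#S_{n-1}+C .
\end{equation}
This implies $\#S_{n-1}\lesssim\delta_n^{-1/s}$, and the theorem follows by summing a geometric series.

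If $\delta_{n+p}\le\kappa\delta_n$, then \eqref{eq:claim} follows from \eqref{eq:window} with $\Delta=\Gamma_{n+p}$ and $b_k\le1$. Assume therefore that $\delta_{n+p}>\kappa\delta_n$. Since $\delta_{n+p}\le q^p\delta_n$, it suffices to find $\Delta\supset\Gamma_{n+p}$ with $\#\Delta\lesssim\#\Gamma_{n+p}$ and $\sum b_k\le9$.

\emph{Separation from the significant coefficients.} Let $\Delta_l$ be the set of indices at distance at most $l$ from $\Gamma_{n+p}$ in the graph of $B_\zeta$. The shells $\Delta_{l+2p}\setminus\Delta_l$, $l=0,2p,4p,\dots$, are disjoint. On one of the first $\lceil\zeta^{-2}\rceil$ of them, $e^n$ has norm at most $\zeta\delta_n$. Fix this $l$ and put $\Delta=\Delta_{l+p}$. As $B_\zeta$ is sparse and $l\le2p\zeta^{-2}$, we have $\#\Delta\lesssim\#\Gamma_{n+p}$. Define
\[
 y^n=e^n|_{S_{n-1}\setminus\Delta_{l+2p}},\qquad y^{k+1}=(B_\zeta y^k)|_{S_k}.
\]
For $0\le j\le p$, the vector $y^{n+j}$ vanishes on $\Delta_{l+2p-j}\supset\Delta$. We show that
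\begin{equation}\label{eq:compare}
 \|(e^{n+j}-y^{n+j})|_{\Delta_{l+j}^c}\|\le(4j+2)\zeta\delta_n .
\end{equation}
For $j=0$ this follows from the choice of $l$ and \eqref{eq:Gamma}. By \eqref{eq:run} and \eqref{eq:lin},
\[
 e^{k+1}-y^{k+1}=\bigl(B_\zeta(e^k-y^k)+(B-B_\zeta)e^k+h^k\bigr)\big|_{S_k}-u|_{S_k^c}.
\]
Take $k=n+j$ and restrict to $\Delta_{l+j+1}^c$. The first term then involves only entries of $e^k-y^k$ outside $\Delta_{l+j}$, and the other three contribute at most $4\zeta\delta_n$. This proves \eqref{eq:compare} by induction.

Let $n\le k<n+p$, so that $\delta_n\le\delta_k/\kappa$. By \eqref{eq:compare}, $\|y^k\|\le(1+\zeta')\delta_k\le2\delta_k$. On $S_k\setminus S_{k-1}$ we have $r^k=-v^{k+1}=-e^{k+1}-u$. With $a_k$ as in Lemma \ref{lem:power}, the estimates \eqref{eq:compare} and \eqref{eq:Gamma} give $\sqrt{b_k}\,\delta_k\le a_k+\zeta'\delta_k$. Since $a_k=0$ whenever $y^k=0$, that lemma yields
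\[
 \sum_{k=n}^{n+p-1}b_k\le8\sum_{k\ge n,\ y^k\ne0}\frac{a_k^2}{\|y^k\|^2}+2p\,\zeta'^2\le9 .
\]
This proves \eqref{eq:claim}.
\end{proof}

\section{Application to a Poisson eigenvalue problem}\label{sec:poisson}

We finally show that the basis of Theorem \ref{thm:above} can be a local basis of piecewise polynomials. Consider
\begin{equation}\label{eq:poisson}
 -u''=\lambda u\quad\text{on }(0,1),\qquad u(0)=u(1)=0,
\end{equation}
with $V=H^1_0(0,1)$, $a(u,v)=\int_0^1u'v'$ and $u_1(x)=\sin\pi x$.

\begin{theorem}\label{thm:poisson}
Let $\eta\in(0,1)$, let $\gamma>0$ be sufficiently small, and let $p\ge6\gamma^{-2}\ln(1/\gamma)$ be a power of two. There is a Riesz basis of $H^1_0(0,1)$ with a sparse stiffness matrix and $\gamma_P\le\gamma$, which has the following properties for problem \eqref{eq:poisson}.
\begin{enumerate}
\item It consists of continuous piecewise polynomials of degree at most $p$. The $O(2^j)$ functions on level $j$ have supports of diameter $O(2^{-j})$. All but finitely many basis functions have $p-1$ vanishing moments.
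\item The first $N$ basis functions approximate $u_1$ with error $O(N^{-p})$, and every nested run with sufficiently small $\varepsilon$ has rate $p$.
\item For every admissible $\varepsilon>0$ there is a free run for which, with $N_n=\#\supp v^n$,
\[
 \|v^n-u\|\sim N_n^{-s_0},\qquad \mu(v^n)-\lambda_1\sim N_n^{-2s_0}.
\]
Here $s_0<6\gamma^{-2}\ln(1/\gamma)$ does not depend on $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
The Legendre polynomials of degrees $1,\dots,p-1$ and Alpert's multiwavelets \cite{alpert} form an orthonormal basis of the functions in $L_2(0,1)$ with mean zero. There are $p$ multiwavelets for each dyadic interval. They are supported in that interval, are polynomials of degree less than $p$ on its two halves, and have $p$ vanishing moments. Let $(\chi_i)$ be the primitives of these basis functions that vanish at $0$. We number the polynomials first, and then the multiwavelets by scale and from left to right.

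This is an $a$-orthonormal basis of $V$. Its first $p2^l-1$ elements span the finite element space of degree $p$ and mesh size $2^{-l}$, so \eqref{eq:linear} holds with $\sigma=p$. The primitive of a multiwavelet is supported in the same interval and, by integration by parts, has $p-1$ vanishing moments.

Take $Q\ge p$ in Section \ref{sec:basis}. Then each $\chi_i$ with $i\ge Q$ is supported in the closed interval attached to the cell of $i$. The matrix $G$ is local and does not couple the indices $i<Q$ to the others, which gives (1). Assertions (2) and (3) follow from Theorems \ref{thm:above} and \ref{thm:nested} and Lemma \ref{lem:conv}.
\end{proof}

For large $p$, the free run in Theorem \ref{thm:poisson} is thus slower than uniform refinement by an arbitrarily large power of $N$. Our results do not determine the saturation order of a particular standard wavelet basis, and they do not exclude that free runs are optimal at the low orders used in practice. Theorem \ref{thm:nested} applies to all such bases with a compressible stiffness matrix.

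\end{document}
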